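\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{\phi}'}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator*{\minimize}{minimize}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[On the Min-Max Reformulation of Linear Inverse Problems]{On the Min-Max Reformulation of Linear Inverse Problems: A Short Proof}
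\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee showed that an error constrained Linear Inverse Problem (LIP) is equivalent to a convex-concave min-max problem, whose value, minimizers and saddle points they determined. In this article we prove their theorem, including all degenerate cases, in about a page. The tools are the Cauchy--Schwarz inequality, the intermediate value theorem and the maximization of one scalar function. The proof needs no separation, duality or minimax theorem, and it does not use convexity of the cost. Their strong duality theorem and their description of the dual solutions cease to be prerequisites, and we recover both by a short separate argument.
\end{abstract}

\maketitle

\section{Introduction}

In a Linear Inverse Problem one observes a vector \(x\) that is close to \(\phi(f)\), where \(\phi\) is a known linear map, and one wants to find the signal \(f\). Many signals usually fit the observation, so one selects a signal of least cost. The cost is the \(\ell_1\)-norm in compressed sensing \cite{Don06}, the nuclear norm in matrix completion \cite{CR09}, and the gauge of the convex hull of a set of atoms in the framework of \cite{CRPW12}. With a bound \(\epsilon\) on the noise, each of these problems reads
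\begin{equation}\label{eq:classical}
\begin{cases}
\begin{aligned}
&\minimize_{f} && c(f)\\
&\text{subject to} && \norm{x-\phi(f)}\leq\epsilon .
\end{aligned}
\end{cases}
\end{equation}

In dictionary learning the map \(\phi\) is itself a variable, and it is inconvenient that it occurs only in the constraint. Sheriff and Chatterjee \cite{SC19a} moved it into the objective. When \(c\) is a norm and \(\norm{x}>\epsilon\), their main theorem gives the optimal value of \eqref{eq:classical} as
\[
\min_{c(h)\leq1}\ \sup_{\ip{\lambda}{x}>\epsilon\norm{\lambda}}\ \Big(2\sqrt{\ip{\lambda}{x}-\epsilon\norm{\lambda}}-\ip{\lambda}{\phi(h)}\Big).
\]
The full theorem allows more general costs, other exponents and a regularization parameter, and it identifies every minimizer and every saddle point. It is applied to dictionary learning in \cite{SC19b} and reappears in the expanded article \cite{SC22}. The algorithm of \cite{SRM25} takes it as known, and rests on a closed form for the inner maximization in the strictly feasible case of \eqref{eq:classical}.

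The proof in \cite{SC19a} draws on ten lemmas, a proposition and a strong duality theorem. It shows that two convex bodies touch at a single point and classifies the functionals that separate them. It then evaluates the inner supremum by further separation arguments and Lagrange duality, and treats necessity and sufficiency for saddle points one after the other. Another route to the optimal value is to exchange the minimum and the supremum by Sion's theorem \cite{Sio58}, as is done for a related problem in \cite{SC19b}, and then to invoke gauge duality \cite{Fre87,FMP14}. That route imports two general theorems, and the minimizers must still be identified when the dual problem has no solution.

Our proof has two steps. First, we fix \(h\) and test the objective only at multiples of the residuals \(x-\theta\phi(h)\). The intermediate value theorem supplies a suitable \(\theta\), and this settles the value and the minimizers. Second, we read off the saddle points as the cases of equality in one chain of three inequalities. The minimum and the supremum are never exchanged. Neither the noiseless case nor the failure of strict feasibility needs separate treatment.

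Several of the ideas have earlier sources. The reduction to the ray through \(h\) belongs to Sheriff and Chatterjee, and our Lemma~\ref{lem:ray} is a sublevel set form of \cite[Lemma 3.14]{SC19a}. Residuals serve as dual certificates in level-set methods \cite{BF08,ABDFR16}. Comparing a ratio \(a/b\) with \(t\) through the sign of \(a-tb\) is standard in fractional programming \cite{Din67}. The connectedness of an interval replaces separation in the proofs of minimax theorems by Jo\'o \cite{Joo80} and Komiya \cite{Kom88}. What we add is the direct proof of Lemma~\ref{lem:ray}, and the deduction of the whole theorem from it without strong duality.

Section~\ref{sec:statement} sets up the problem and states the results. Section~\ref{sec:proofs} contains the proofs, and that of the main theorem is complete at the end of Section~\ref{sec:minmax}. No result from the works cited above is used in any proof.

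\section{Problem statement and main results}\label{sec:statement}

Let \(\Hn\) be a real Hilbert space of finite dimension \(n\). We fix a vector \(x\in\Hn\), a linear map \(\phi:\R^K\longrightarrow\Hn\), numbers \(\epsilon,\delta\geq0\), and a cost function of the following kind.

\begin{assumption}\label{ass:cost}
The function \(c:\R^K\longrightarrow[0,+\infty[\) satisfies:
\begin{itemize}
\item for some \(p>0\), we have \(c(\alpha f)=\alpha^pc(f)\) for all \(\alpha\geq0\) and \(f\in\R^K\);
\item the set \(V_c\coloneqq\{f:c(f)\leq1\}\) is compact;
\item the set \(V_c\) is convex.
\end{itemize}
\end{assumption}

The LIP studied in \cite{SC19a}, which is \eqref{eq:classical} when \(\delta=0\), is
\begin{equation}\label{eq:LIP}
\begin{cases}
\begin{aligned}
&\minimize_{(t,f)\in\R\times\R^K} && t^p\\
&\text{subject to} && c(f)^{1/p}\leq t,\quad \norm{x-\phi(f)}\leq\epsilon+\delta t .
\end{aligned}
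\end{cases}
\end{equation}
Let \(C\) be its optimal value, let \(F\) be the set of optimal vectors \(f\), and put \(\gamma\coloneqq C^{1/p}\). If \eqref{eq:LIP} is infeasible, then \(C=\gamma=+\infty\) and \(F=\emptyset\).

\begin{definition}
A pair \((t,h)\in[0,+\infty[\,\times V_c\) is \emph{admissible} if
\[
\norm{x-t\phi(h)}\leq\epsilon+\delta t .
\]
\end{definition}

Since \(V_c\) is bounded, \(c\) vanishes only at the origin. By homogeneity, the feasible points of \eqref{eq:LIP} are therefore the pairs \((t,th)\) with \((t,h)\) admissible. The admissible pairs form a closed set and \(V_c\) is compact, so \(F\neq\emptyset\) whenever \(\gamma<+\infty\). In particular, \(\gamma=0\) exactly when \(\norm{x}\leq\epsilon\). No pair with \(t<\gamma\) is admissible, and for \(0<\gamma<+\infty\),
\begin{equation}\label{eq:solutions}
(\gamma,h)\text{ is admissible}\iff h\in\tfrac1\gamma F .
\end{equation}

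\subsection{Duality}
For \(\lambda\in\Hn\) and \(h\in V_c\), put
\[
a(\lambda)\coloneqq\ip{\lambda}{x}-\epsilon\norm{\lambda},\qquad
b(h,\lambda)\coloneqq\delta\norm{\lambda}+\ip{\lambda}{\phi(h)},
\]
and \(\dnorm{\lambda}\coloneqq\max_{h\in V_c}b(h,\lambda)\). The last function is the support function of the set \(\phi(V_c)+\{z:\norm{z}\leq\delta\}\), which is how \cite{SC19a} defines it. All three functions are continuous, and positively homogeneous of order one in \(\lambda\). Because \(0\in V_c\), we have \(\dnorm{\lambda}\geq\delta\norm{\lambda}\geq0\).

\begin{definition}\label{def:Lambda}
For \(\norm{x}>\epsilon\), let
\[
\Lambda\coloneqq\{\lambda\in\Hn:\dnorm{\lambda}=1\text{ and }a(\lambda)=\gamma\}.
\]
In particular, \(\Lambda=\emptyset\) if \eqref{eq:LIP} is infeasible.
\end{definition}

\begin{theorem}[{\cite[Theorem 2.7]{SC19a}}]\label{thm:dual}
The problem
\begin{equation}\label{eq:dual}
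\sup\,\{a(\lambda):\dnorm{\lambda}\leq1\}
\end{equation}
has the value \(\gamma\), which is finite exactly when \eqref{eq:LIP} is feasible. If \(\norm{x}\leq\epsilon\), then \(\lambda=0\) is optimal. If \(\norm{x}>\epsilon\), then the set of optimal solutions is \(\Lambda\).
\end{theorem}

Proposition~\ref{prop:Lambda} describes \(\Lambda\) explicitly. Neither that proposition nor Theorem~\ref{thm:dual} is needed for the main theorem, which we state next.

\subsection{The equivalent min-max problem}
Fix \(r>0\) and \(q\in\,]0,1[\), and let
\[
s(r,q)\coloneqq(1-q)(q^qr)^{\frac1{1-q}} .
\]
For \(h\in V_c\) and \(\lambda\) with \(a(\lambda)>0\), define
\[
L(h,\lambda)\coloneqq r\,a(\lambda)^q-b(h,\lambda).
\]
When \(\norm{x}>\epsilon\) this domain is non-empty, since \(a(x)>0\). A point \((h^*,\lambda^*)\) of the domain is a \emph{saddle point} if \(L(h^*,\lambda)\leq L(h^*,\lambda^*)\leq L(h,\lambda^*)\) for all \((h,\lambda)\) in the domain.

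\begin{theorem}[Main theorem, {\cite[Theorem 2.10]{SC19a}}]\label{thm:main}
Let \(\norm{x}>\epsilon\), and consider
\begin{equation}\label{eq:minmax}
\min_{h\in V_c}J(h),\qquad\text{where}\quad J(h)\coloneqq\sup_{\lambda:\,a(\lambda)>0}L(h,\lambda).
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The value of \eqref{eq:minmax} is \(s(r,q)\,C^{\frac{q}{p(1-q)}}\). It is finite exactly when \eqref{eq:LIP} is feasible.
\item The solutions of \eqref{eq:minmax} are as follows.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The minimum over \(h\) is attained. If \eqref{eq:LIP} is feasible, the set of minimizers is \(C^{-1/p}F\).
\item A saddle point exists if and only if \(\Lambda\neq\emptyset\). In that case the set of saddle points is
\[
\big(C^{-1/p}F\big)\times\big(\kappa\Lambda\big),\qquad\text{where}\quad
\kappa\coloneqq(rq)^{\frac1{1-q}}\,C^{\frac{q}{p(1-q)}} .
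\]
\end{enumerate}
\end{enumerate}
\end{theorem}

For \(q=\frac{p}{1+p}\) and \(r=(1+p)p^{-q}\) we have \(s(r,q)=1\) and \(\frac{q}{1-q}=p\). The value of \eqref{eq:minmax} is then \(C\) itself, which is \cite[Corollary 2.11]{SC19a}.

\begin{remark}
We have corrected two misprints in \cite{SC19a}, where \(B[z,\epsilon]\) denotes the closed ball about \(z\). The hypothesis printed as \(x\notin B[x,\epsilon]\) must be \(x\notin B[0,\epsilon]\). Also, the printed definition of \(\Lambda\) includes the condition \(\lambda\notin B[0,\epsilon]\), which the proofs there do not use and which must be dropped. Indeed, take \(n=K=1\), \(c=|\cdot|\), \(\phi(f)=2f\), \(x=3\), \(\epsilon=1\), \(\delta=0\), \(r=2\) and \(q=\frac12\). Then \(L(h,\lambda)=2\sqrt{2\lambda}-2\lambda h\) has the saddle point \((1,\frac12)\), although \(\dnorm{\lambda}=1\) forces \(|\lambda|=\frac12<\epsilon\).

The formula in (ii)(a) has a meaning only for a feasible LIP. For an infeasible one, \(J\equiv+\infty\) and every \(h\) is a minimizer.
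\end{remark}

\section{Proofs and discussion}\label{sec:proofs}

\subsection{The min-max reformulation}\label{sec:minmax}
Expanding the definitions gives the identity
\begin{equation}\label{eq:identity}
a(\lambda)-t\,b(h,\lambda)=\ip{\lambda}{x-t\phi(h)}-(\epsilon+\delta t)\norm{\lambda}.
\end{equation}
By the Cauchy--Schwarz inequality it follows that
\begin{equation}\label{eq:weak}
a(\lambda)\leq t\,b(h,\lambda)\leq t\dnorm{\lambda}
\qquad\text{for all admissible \((t,h)\) and all \(\lambda\).}
\end{equation}
For \(t>0\), let \(\psi(t)\coloneqq s(r,q)\,t^{\frac{q}{1-q}}\) and \(u_t\coloneqq(rqt)^{\frac1{1-q}}\). The function \(u\longmapsto ru^q-u/t\) is strictly concave on \(]0,+\infty[\). Its derivative vanishes at \(u_t\), where its value is \(\frac{1-q}{qt}u_t=\psi(t)\). Hence
\begin{equation}\label{eq:scalar}
ru^q-u/t\leq\psi(t)\quad\text{for all \(u>0\), with equality exactly when \(u=u_t\).}
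\end{equation}

\begin{lemma}\label{lem:ray}
Let \(\norm{x}>\epsilon\), \(h\in V_c\) and \(t>0\). Then \(J(h)\leq\psi(t)\) if and only if \((\theta,h)\) is admissible for some \(\theta\in[0,t]\).
\end{lemma}

\begin{proof}
Let \((\theta,h)\) be admissible with \(\theta\leq t\), and let \(a(\lambda)>0\). By \eqref{eq:weak} we have \(0<a(\lambda)\leq\theta\,b(h,\lambda)\), so \(b(h,\lambda)\geq a(\lambda)/t\). Now \eqref{eq:scalar} gives \(L(h,\lambda)\leq\psi(t)\).

Suppose instead that \((\theta,h)\) is admissible for no \(\theta\in[0,t]\). Put \(\lambda_\theta\coloneqq x-\theta\phi(h)\) and \(\beta(\theta)\coloneqq b(h,\lambda_\theta)\). By \eqref{eq:identity},
\[
a(\lambda_\theta)-\theta\beta(\theta)=\norm{\lambda_\theta}\big(\norm{\lambda_\theta}-\epsilon-\delta\theta\big)>0
\qquad\text{for all }\theta\in[0,t].
\]
Choose \(\theta=0\) if \(\beta(0)\leq0\). Otherwise choose \(\theta=t\) if \(\beta(t)\geq0\). In the remaining case the continuous function \(\beta\) changes sign on \([0,t]\), and we choose \(\theta\) to be a zero of it. In each case \(\theta\beta(\theta)=\max\{0,t\beta(\theta)\}\), so \(\lambda=\lambda_\theta\) satisfies
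\[
a(\lambda)>0\qquad\text{and}\qquad a(\lambda)>t\,b(h,\lambda).
\]
Both inequalities persist when \(\lambda\) is multiplied by a positive number, so we may arrange that \(a(\lambda)=u_t\). Then \(J(h)\geq L(h,\lambda)>ru_t^q-u_t/t=\psi(t)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have \(\gamma>0\), and no pair \((\theta,h)\) with \(\theta<\gamma\) is admissible. So Lemma~\ref{lem:ray} gives \(J(h)>\psi(t)\) for all \(h\in V_c\) and \(0<t<\gamma\). If \(\gamma=+\infty\), this shows that \(J\equiv+\infty\). There is then no saddle point, \(\Lambda\) is empty, and the theorem holds.

Let \(\gamma<+\infty\). Letting \(t\uparrow\gamma\) gives \(J(h)\geq\psi(\gamma)\). By Lemma~\ref{lem:ray} with \(t=\gamma\), equality holds exactly when \((\gamma,h)\) is admissible. By \eqref{eq:solutions}, this means that \(h\) lies in the non-empty set \(\frac1\gamma F\). This proves (i) and (ii)(a).

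Now let \(h\in V_c\) and \(a(\lambda)>0\). By \eqref{eq:weak} and \eqref{eq:scalar}, both with \(t=\gamma\),
\[
\min_{h'\in V_c}L(h',\lambda)
=r\,a(\lambda)^q-\dnorm{\lambda}
\ \leq\ r\,a(\lambda)^q-\frac{a(\lambda)}{\gamma}
\ \leq\ \psi(\gamma)
\ \leq\ J(h).
\]
The number \(L(h,\lambda)\) also lies between the two ends of this chain, and \((h,\lambda)\) is a saddle point exactly when it equals both. So \((h,\lambda)\) is a saddle point if and only if all three inequalities are equalities, that is,
\[
a(\lambda)=\gamma\dnorm{\lambda},\qquad a(\lambda)=u_\gamma,\qquad h\in\tfrac1\gamma F .
\]
Since \(u_\gamma=\gamma\kappa\), the first two conditions together say that \(\lambda\in\kappa\Lambda\). They also imply the requirement \(a(\lambda)>0\). As \(F\neq\emptyset\), this proves (ii)(b).
\end{proof}

\begin{remark}
Convexity of \(V_c\) has not been used, so Theorem~\ref{thm:main} holds without the last item of Assumption~\ref{ass:cost}. In that generality the minimum and the supremum cannot be exchanged. For example, take \(c(f)=(\sqrt{|f_1|}+\sqrt{|f_2|})^2\) on \(\R^2\), with \(\phi\) the identity, \(x=(1,1)\), \(\epsilon=\delta=0\), \(r=2\) and \(q=\frac12\). The min-max value is \(c(x)=4\). The max-min value is the supremum of \(2\sqrt{\lambda_1+\lambda_2}-\norm{\lambda}_\infty\), which is \(2\).
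\end{remark}

\subsection{The dual problem and its solutions}
We now recover the two companion results of \cite{SC19a}. Convexity enters only through the next lemma, which combines \eqref{eq:identity} with the classical optimality condition for a nearest point in a convex set.

\begin{lemma}\label{lem:nearest}
Let \(t>0\), let \(h\) minimize \(\norm{x-t\phi(\cdot)}\) over \(V_c\), and put \(\rho\coloneqq x-t\phi(h)\). Then
\[
a(\rho)-t\dnorm{\rho}=\norm{\rho}\big(\norm{\rho}-\epsilon-\delta t\big).
\]
\end{lemma}

\begin{proof}
Let \(h'\in V_c\). Since \(V_c\) is convex, the function \(\alpha\longmapsto\norm{\rho-\alpha t\phi(h'-h)}^2\) on \([0,1]\) is smallest at \(0\). Differentiating there gives \(\ip{\rho}{\phi(h')}\leq\ip{\rho}{\phi(h)}\). Hence \(\dnorm{\rho}=b(h,\rho)\), and the claim is \eqref{eq:identity} with \(\lambda=\rho\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
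By \eqref{eq:weak}, the value of \eqref{eq:dual} is at most \(\gamma\). If \(\norm{x}\leq\epsilon\), then \(\gamma=0\), and \(\lambda=0\) attains this bound.

Let \(\norm{x}>\epsilon\) and \(0<t<\gamma\). Take \(h\) and \(\rho\) as in Lemma~\ref{lem:nearest}, which is possible because \(V_c\) is compact. The pair \((t,h)\) is not admissible, so \(a(\rho)>t\dnorm{\rho}\geq0\). Thus \(t\rho/a(\rho)\) is feasible for \eqref{eq:dual}, with objective value \(t\). Letting \(t\uparrow\gamma\) shows that the value of \eqref{eq:dual} is \(\gamma\).

It follows that every element of \(\Lambda\) is optimal. Conversely, if \(\lambda\) is optimal, then \(\gamma\) is finite and \(0<\gamma=a(\lambda)\leq\gamma\dnorm{\lambda}\leq\gamma\). Hence \(\lambda\in\Lambda\).
\end{proof}

Let \(d\) be the distance from \(x\) to \(\image(\phi)\). A feasible LIP with \(\delta=0\) has \(d\leq\epsilon\), so the three cases below are exhaustive.

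\begin{proposition}[{\cite[Proposition 3.10]{SC19a}}]\label{prop:Lambda}
Let \(\norm{x}>\epsilon\), and let \eqref{eq:LIP} be feasible.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If \(\epsilon=\delta=0\), then \(\Lambda\cap\image(\phi)\neq\emptyset\). Moreover, \(\lambda\in\Lambda\) if and only if \(\dnorm{\lambda}=1\) and \(x\) maximizes \(\ip{\lambda}{\cdot}\) over \(\gamma\phi(V_c)\).
\item If \(\delta>0\) or \(d<\epsilon\), then for every \(f\in F\),
\[
\Lambda=\bigg\{\frac{x-\phi(f)}{\dnorm{x-\phi(f)}}\bigg\}.
\]
\item If \(\delta=0\) and \(d=\epsilon>0\), then \(\Lambda=\emptyset\).
\end{enumerate}
\end{proposition}

\begin{proof}
Since \(c\) is finite, every vector of \(\R^K\) has a positive multiple in \(V_c\). Therefore, for \(\lambda\neq0\),
\begin{equation}\label{eq:kernel}
\dnorm{\lambda}=0\iff\delta=0\text{ and }\lambda\perp\image(\phi).
\end{equation}

Let \(\epsilon=\delta=0\). Then \(x\in\gamma\phi(V_c)\), so projecting \(\lambda\) orthogonally onto \(\image(\phi)\) changes neither \(a(\lambda)\) nor \(\dnorm{\lambda}\). By \eqref{eq:kernel}, the function \(\dnorm{\cdot}\) has a positive minimum on the unit sphere of \(\image(\phi)\). The set \(\{\lambda\in\image(\phi):\dnorm{\lambda}\leq1\}\) is therefore compact, and it contains a solution of \eqref{eq:dual}. By Theorem~\ref{thm:dual}, this solution lies in \(\Lambda\). The rest of (i) holds because the maximum of \(\ip{\lambda}{\cdot}\) over \(\gamma\phi(V_c)\) is \(\gamma\dnorm{\lambda}\).

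Let \(\epsilon+\delta>0\). Fix \(f=\gamma h\in F\) and put \(\rho\coloneqq x-\phi(f)\). No pair \((t,h')\) with \(t<\gamma\) is admissible, so letting \(t\uparrow\gamma\) gives \(\norm{x-\gamma\phi(h')}\geq\epsilon+\delta\gamma\) for all \(h'\in V_c\). As \((\gamma,h)\) is admissible, \(h\) minimizes the left side and \(\norm{\rho}=\epsilon+\delta\gamma>0\). Lemma~\ref{lem:nearest} now yields \(a(\rho)=\gamma\dnorm{\rho}\). Next, by \eqref{eq:identity}, every \(\lambda\in\Lambda\) satisfies
\[
0=a(\lambda)-\gamma\dnorm{\lambda}\leq a(\lambda)-\gamma\,b(h,\lambda)=\ip{\lambda}{\rho}-\norm{\lambda}\,\norm{\rho}.
\]
By the case of equality in the Cauchy--Schwarz inequality, \(\lambda\) is a positive multiple of \(\rho\). Hence \(\Lambda=\{\rho/\dnorm{\rho}\}\) if \(\dnorm{\rho}>0\), and \(\Lambda=\emptyset\) otherwise.

Finally, \(\rho\perp\image(\phi)\) exactly when \(\norm{\rho}=d\). So by \eqref{eq:kernel}, \(\dnorm{\rho}=0\) exactly when \(\delta=0\) and \(d=\epsilon\). This proves (ii) and (iii).
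\end{proof}

\section{Conclusion}
The min-max reformulation of Sheriff and Chatterjee follows from the identity \eqref{eq:identity}, the scalar inequality \eqref{eq:scalar} and the choice of one residual along a ray. Its value, its minimizers and its saddle points can all be found without strong duality. Convexity of the cost is needed only afterwards, to show that there is no duality gap and to decide when the set \(\Lambda\) is non-empty.

\begin{thebibliography}{ABDFR16}

\bibitem[ABDFR16]{ABDFR16}
A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander, and S.~Roy.
Level-set methods for convex optimization.
arXiv:1602.01506, 2016.

\bibitem[BF08]{BF08}
E.~van den Berg and M.~P. Friedlander.
Probing the Pareto frontier for basis pursuit solutions.
\emph{SIAM J. Sci. Comput.}, 31(2):890--912, 2008.

\bibitem[CR09]{CR09}
E.~J. Cand\`es and B.~Recht.
Exact matrix completion via convex optimization.
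\emph{Found. Comput. Math.}, 9(6):717--772, 2009.

\bibitem[CRPW12]{CRPW12}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
\emph{Found. Comput. Math.}, 12(6):805--849, 2012.

\bibitem[Din67]{Din67}
W.~Dinkelbach.
On nonlinear fractional programming.
\emph{Management Sci.}, 13(7):492--498, 1967.

\bibitem[Don06]{Don06}
D.~L. Donoho.
Compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 52(4):1289--1306, 2006.

\bibitem[FMP14]{FMP14}
M.~P. Friedlander, I.~Mac\^edo, and T.~K. Pong.
Gauge optimization and duality.
\emph{SIAM J. Optim.}, 24(4):1999--2022, 2014.

\bibitem[Fre87]{Fre87}
R.~M. Freund.
Dual gauge programs, with applications to quadratic programming and the minimum-norm problem.
\emph{Math. Programming}, 38:47--67, 1987.

\bibitem[Jo\'o80]{Joo80}
I.~Jo\'o.
A simple proof for von Neumann's minimax theorem.
\emph{Acta Sci. Math. (Szeged)}, 42:91--94, 1980.

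\bibitem[Kom88]{Kom88}
H.~Komiya.
Elementary proof for Sion's minimax theorem.
\emph{Kodai Math. J.}, 11(1):5--7, 1988.

\bibitem[SC19a]{SC19a}
M.~R. Sheriff and D.~Chatterjee.
On convex duality of linear inverse problems.
arXiv:1908.06065, 2019.

\bibitem[SC19b]{SC19b}
M.~R. Sheriff and D.~Chatterjee.
Dictionary learning with almost sure error constraints.
arXiv:1910.08828, 2019.

\bibitem[SC22]{SC22}
M.~R. Sheriff and D.~Chatterjee.
Novel min-max reformulations of linear inverse problems.
\emph{J. Mach. Learn. Res.}, 23(28):1--46, 2022.

\bibitem[Sio58]{Sio58}
M.~Sion.
On general minimax theorems.
\emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem[SRM25]{SRM25}
M.~R. Sheriff, F.~F. Redel, and P.~Mohajerin Esfahani.
Fast algorithm for constrained linear inverse problems.
\emph{J. Mach. Learn. Res.}, 26:1--41, 2025.

\end{thebibliography}

\end{document}
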